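\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand\given[1][]{\:#1\vert\:}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\src}{\hat{\theta}^{\mathcal{S}}}

\begin{document}
\title{Limits of Non-Gaussian Target Robust Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A model that has been adapted to unlabelled target data may fit those data worse than the source model did. Kouw and Loog ruled this out for Gaussian discriminant analysis: their estimator strictly improves the target likelihood with probability one, whatever the domain shift. We determine how far this guarantee extends when the Gaussian is replaced by another positive analytic density, subject to polynomial growth conditions. For every such model, the largest probability of improvement that can be guaranteed is either $1$ or, asymptotically, $1/2$. Among elliptical models, it is $1$ \emph{only} for the Gaussian. Among all models with class-specific location and scatter, with $D$ features and $K$ classes, a non-Gaussian model with the guarantee exists if and only if $K<D(D+3)/4$.
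\keywords{Domain Adaptation \and Discriminant Analysis \and Lower Bounds}
\end{abstract}

\section{Introduction}
In domain adaptation, a classifier is trained on labelled samples from a \emph{source domain} and applied to unlabelled samples from a \emph{target domain}. Adaptation can do harm when the assumed relation between the domains is wrong. The Target Robust estimator of Kouw and Loog \cite{kouw2018} avoids this by competing with the source estimate under the least favourable labelling of the target samples. For any model, its empirical target risk is at most that of the source estimate. That much is also achieved by not adapting at all, so the substance lies in their main theorem: for linear and quadratic discriminant analysis (LDA and QDA), the risk is almost surely \emph{strictly} smaller. Their proof uses the fact that a Gaussian fit reproduces the sample mean under every labelling. It leaves open whether another argument or another estimator could do the same for other class densities, such as the Student $t$ densities used to resist outliers.

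\paragraph{}
We show where the strict guarantee stops. Firstly, a model either has it or fails badly: under arbitrarily small domain shifts, \emph{no} estimator can be relied on to improve more often than a step in a random direction (Theorem~\ref{thm:dich}). Secondly, the Gaussian is the only regular elliptical density with the guarantee (Theorem~\ref{thm:ell}). Thirdly, there are non-elliptical densities with the guarantee, but only for a limited number of classes. We construct one that works for every $K<D(D+3)/4$ and prove that, from this number on, the guarantee characterizes QDA (Theorem~\ref{thm:thr}). To our knowledge, these are the first converses to the strict guarantees for generative classifiers.

\section{Robust Target Domain Estimation}
There are $D\geq1$ features and $K\geq2$ classes. We observe $n$ labelled source samples and the features $z$ of $m$ target samples $\{(z_j,u_j)\}_{j=1}^m$. The two samples are i.i.d., independent of each other, and drawn from distributions with Lebesgue densities.

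A probability density $f=e^{\psi}$ on $\R^D$ is called \emph{regular} if $\psi$ is real-analytic and, for some $C$ and some $r'>r>0$,
\begin{align}
f(x)\leq C(1+|x|)^{-D-r'},\qquad |\nabla\psi(x)|\leq C(1+|x|)^{r-1}. \label{reg}
\end{align}
Examples are finite Gaussian mixtures, Student $t$ densities with any $\nu>0$ degrees of freedom, hyperbolic densities, and products of logistic and Gaussian densities. Throughout, $f$ is regular.

Let $G$ be the group of affine maps $g(z)=Az+b$ with $\det A>0$. The discriminant model generated by $f$ is
\begin{align}
p_\theta(z,k)\triangleq\pi_k\,\det A_k\;f(g_k(z)),\qquad g_k(z)=A_kz+b_k,
\end{align}
with positive priors $\pi_k$ and $g_k\in G$. In the \emph{separate} model the $A_k$ are free, and in the \emph{shared} model they are equal. For Gaussian $f$, these are QDA and LDA. We identify parameters that give the same $p_\theta$. They differ by the closed subgroup of symmetries of $f$, which acts freely and properly, on each class in the separate model and on all classes at once in the shared one. The parameter space $\Theta$ is therefore a connected analytic manifold.

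The empirical target risk is
\begin{align}
\hat R(\theta\given z,u)\triangleq-\frac1m\sum_{j=1}^m\log p_\theta(z_j,u_j).
\end{align}
Let $\src$ be a maximum likelihood estimate on the source samples, or a fixed parameter if there is none. An \emph{estimator} $\hat\theta\in\Theta$ is a possibly randomized function of the source samples and $z$. It \emph{improves} if $\hat R(\hat\theta\given z,u)<\hat R(\src\given z,u)$. A model has the \emph{strict guarantee} if, for all large $n$ and $m$, some estimator improves with probability one for all source and target distributions.

A parameter is \emph{safe} if its risk is at most that of $\src$ under every labelling of $z$. Soft labellings are averages of hard ones, so allowing them makes no difference. The Target Robust estimator minimizes the largest difference in risks over all labellings, and is safe by construction.

\subsection{Common Scores}
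The \emph{score} of a tangent vector at $\theta$ is the derivative of $\log p_\theta(z,k)$ along it. A \emph{common score} is a non-constant score that does not depend on $k$. It describes a direction in which, to first order, the feature distribution changes and the class posteriors do not.

For an affine vector field $X(x)=Bx+a$, write $X\psi=X\cdot\nabla\psi$. Define
\begin{align}
V\triangleq\{X\psi: X\text{ affine}\},\qquad V_g\triangleq\{T\circ g:T\in V\}.
\end{align}
Spaces of functions are taken \emph{modulo constants} unless stated otherwise. Note that $\dim V\leq D(D+1)$.

\begin{lemma}\label{lem:common}
(a) Only the zero tangent vector has a constant score.\\
(b) If $\theta$ has a common score, then $\bigcap_kV_{g_k}\neq0$. In the separate model, the converse holds too.\\
(c) Either every $\theta$ has a common score, or almost no $\theta$ has one.
\end{lemma}
\begin{proof}
Moving the priors with velocity $\dot\pi$ and each $g_k$ along a field $X_k(x)=B_kx+a_k$ gives the score
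\begin{align}
\dot\pi_k/\pi_k+\operatorname{tr}B_k+(X_k\psi)(g_k(z)). \label{score}
\end{align}
If this is constant, then $X_k\psi=0$, as is seen at a maximizer of $\psi$. The flow of $X_k$ then preserves $f$, and it preserves volume since $f$ is integrable. So it consists of symmetries. The ratios $\dot\pi_k/\pi_k$ are now equal, and $\sum_k\dot\pi_k=0$ makes them zero. This proves (a).

For (b), note that $\dot\pi_k=\pi_k(c_k-\sum_l\pi_lc_l)$ adds arbitrary constants $c_k$ to \eqref{score}, up to a shift common to all classes. Hence only the last term, modulo constants, matters.

By (a), $\theta$ has no common score exactly when the linear map from tangent vectors to the differences between their class scores is injective. Failure of injectivity is the vanishing of all maximal minors formed by evaluating these differences at finitely many points. The minors are analytic in $\theta$ and $\Theta$ is connected, which gives (c). \qed
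\end{proof}

\subsection{Probability of Improvement}
Fix $\theta_0\in\Theta$, put $p_0=p_{\theta_0}$, and let $\E_0$ denote expectation under $p_0$. For $0<\varepsilon\leq1/2$, let $\mathcal N_\varepsilon$ be the set of joint densities $p$ with $|p/p_0-1|\leq\varepsilon$. By \eqref{reg}, $\log p_\theta$ and its gradient in $\theta$ are bounded, locally uniformly in $\theta$, by a multiple of $(1+|z|)^r$. This envelope is integrable under $p_0$. We first dispose of parameters far from $\theta_0$.

\begin{lemma}\label{lem:compact}
There are a neighbourhood $O$ of $\theta_0$ and a compact set $\mathcal C\supset O$ such that, for samples from any $p\in\mathcal N_{1/2}$, with probability tending to one,
\[
\inf_{\theta\notin\mathcal C}\hat R(\theta\given z,u)>\sup_{\theta'\in O}\hat R(\theta'\given z,u).
\]
\end{lemma}
\begin{proof}
Take $O$ relatively compact. With probability tending to one, the right side is below a constant that does not depend on $p$, and each class holds at least a fixed fraction of the samples.

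Choose $\kappa>0$ such that $D'\triangleq(1-\kappa)(D+r')>D$. As $\eta\to0$, the probability of $\{|Az+b|<\eta\}$ tends to zero uniformly over $p\in\mathcal N_{1/2}$ and over $(A,b)$ of unit Frobenius norm. This follows from compactness, since each set $\{Az+b=0\}$ is null. These sets are defined by quadratic inequalities, so their empirical frequencies converge uniformly \cite{vapnik}. Hence, for a fixed small $\eta$, with probability tending to one and for all $\theta$, all but a fraction $\kappa$ of class $k$ satisfies $|g_k(z_j)|\geq\eta M_k$, where $M_k=\|(A_k,b_k)\|$. The average of $\log p_\theta$ over class $k$ is then at most
\[
\log C+\log\pi_k+\log\det A_k-D'\log(1+\eta M_k).
\]
As $\det A_k\leq M_k^D$, this is bounded above. It tends to $-\infty$ if $M_k\to\infty$, $\det A_k\to0$ or $\pi_k\to0$. \qed
\end{proof}

If the source distribution is $p_0$, then Lemma~\ref{lem:compact}, the uniform law of large numbers on $\mathcal C$ and identifiability give $\src\to\theta_0$ in probability.

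\begin{theorem}\label{thm:dich}
(a) If every $\theta$ has a common score, then for all $n,m\geq1$ some estimator improves with probability one, for all source and target distributions.

\noindent(b) Suppose $\theta_0$ has no common score and the source distribution is $p_0$. For every sufficiently small $\varepsilon>0$, the following hold as $n,m\to\infty$.
\begin{enumerate}
\item[(i)] For each target distribution in $\mathcal N_\varepsilon$, with probability tending to one, $\src$ is the only safe parameter.
\item[(ii)] With the supremum taken over all estimators,
\[
\sup_{\hat\theta}\ \inf_{p\in\mathcal N_\varepsilon}\ \mathbb P\big[\hat R(\hat\theta\given z,u)<\hat R(\src\given z,u)\big]\longrightarrow\tfrac12 .
\]
\end{enumerate}
In particular, a model has the strict guarantee if and only if every $\theta$ has a common score. Otherwise, (b) applies to almost every $\theta_0$.
\end{theorem}
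\begin{proof}
(a) Let $T$ be a common score at $\src$. It is analytic and non-constant, so $\sum_jT(z_j)\neq0$ almost surely. Along the corresponding tangent vector, the risk has derivative $-\frac1m\sum_jT(z_j)$ under each of the finitely many labellings. A small step with the right sign lowers all these risks at once.

(b) Give $\Theta$ a Riemannian distance that is Euclidean in a chart around $\theta_0$.

Firstly, we construct shifts that cannot be seen in the features. Let $s(z,k)$ be the gradient of $\log p_\theta(z,k)$ at $\theta_0$. We have $\E_0s=0$, because $\theta_0$ maximizes $\E_0\log p_\theta$. Put $\bar s=s-\E_0[s\given z]$ and $\chi(z)=\max(1-|z|,0)$. If $t\cdot\bar s$ vanishes for $|z|<1$, then $t\cdot s$ does not depend on $k$ there, nor anywhere else by analyticity. This forces $t=0$. So $J=\E_0[\chi\bar s\bar s^\top]$ is invertible, and the bounded continuous function $\xi=\chi J^{-1}\bar s$ satisfies
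\begin{align}
\E_0[\xi\given z]=0,\qquad \E_0[\xi s^\top]=I. \label{xi}
\end{align}
Let $\rho=1/(2\sup|\xi|)$. For $|v|\leq\rho$, the density $p^v\triangleq(1+v\cdot\xi)p_0$ has the same feature marginal as $p_0$. It lies in $\mathcal N_\varepsilon$ if $|v|\leq2\varepsilon\rho$.

Secondly, we normalize the change in loss. For distinct $\theta,\theta'\in\mathcal C$, put
\[
F=\frac{\log p_\theta-\log p_{\theta'}}{\operatorname{dist}(\theta,\theta')},\qquad \alpha=\E_0F,\qquad\beta=\E_0[\xi F].
\]
The mean of $F$ under $p^v$ is $\alpha+v\cdot\beta$. The functions $F$ are bounded by a fixed multiple of $(1+|z|)^r$. They are equicontinuous on bounded sets, since the mixed derivatives of $\log p_\theta$ are locally bounded. By truncation and the Arzel\`a--Ascoli theorem, they obey a uniform law of large numbers. So do the functions $\sum_kp^v(k\given z)F(z,k)$ with $|v|\leq\rho$.

We claim that there is a $c>0$ with the following property. For each $\gamma>0$, all $\theta'$ close enough to $\theta_0$ and all $\theta\in\mathcal C\setminus\{\theta'\}$ satisfy
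\begin{align}
\alpha\leq-c\qquad\text{or}\qquad\big(\alpha\leq\gamma\ \text{ and }\ |\beta|\geq\tfrac12\big). \label{alt}
\end{align}
Indeed, as $\theta,\theta'\to\theta_0$, we have $\E_0|F-t\cdot s|\to0$ for $t=(\theta-\theta')/|\theta-\theta'|$. By \eqref{xi}, $\alpha\to0$ and $|\beta|\to1$. So $|\beta|\geq1/2$ when both parameters lie in some fixed ball around $\theta_0$, and $\alpha\leq\gamma$ when they lie in a smaller ball. For $\theta\in\mathcal C$ outside any such ball, $\alpha$ converges uniformly, as $\theta'\to\theta_0$, to $-\mathrm{KL}(p_0\|p_\theta)/\operatorname{dist}(\theta,\theta_0)$. By compactness, this limit is below a negative constant. Applying this to both balls proves the claim.

Now set $\theta'=\src$. For (i), Lemma~\ref{lem:compact} shows that parameters outside $\mathcal C$ are unsafe with probability tending to one. For $\theta\in\mathcal C\setminus\{\src\}$, use \eqref{alt} with $\gamma=\rho/4$. Take $v=0$ in the first case and $v=-\rho\beta/|\beta|$ in the second, and give $z_j$ the soft label $p^v(\cdot\given z_j)$. The decrease in risk, divided by $\operatorname{dist}(\theta,\src)$, is then
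\[
\alpha+v\cdot\beta+O(\varepsilon)+o_P(1)\ \leq\ -\min(c,\rho/4)+O(\varepsilon)+o_P(1),
\]
uniformly in $\theta$. The term $O(\varepsilon)$ accounts for the shift in the feature marginal. For small $\varepsilon$, this proves (i).

For the upper bound in (ii), draw $v$ uniformly from the sphere of radius $2\varepsilon\rho$ and let the target distribution be $p^v$. The law of the observed data does not depend on $v$. So for $\theta=\hat\theta$, the vector $\beta$ is independent of $v$. Fix $\gamma\in(0,c)$. Outside an event that has probability $o(1)$ and does not depend on the estimator, improvement implies $\hat\theta\in\mathcal C\setminus\{\src\}$, the alternative \eqref{alt}, and $\alpha+v\cdot\beta>-\gamma$. In both cases of \eqref{alt}, it follows that $\beta\neq0$ and $v\cdot\beta/|\beta|>-4\gamma$. The probability of improvement, averaged over $v$, is therefore at most $\mathbb P[v_1>-4\gamma]+o(1)$. Let $\gamma\to0$.

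For the lower bound, note that the gradient of the risk at $\src$ is almost surely non-zero under every labelling. Its component along a translation of an occupied class is a non-constant analytic function of $z$. Draw a uniformly random direction, and take a step so small that, under every labelling, the risk changes with the sign of its directional derivative. This improves with probability exactly $1/2$. \qed
\end{proof}

In case (a), the Target Robust estimator improves almost surely wherever it is defined, since its worst case is at least as good as that of our small step. In case (b), it returns $\src$ with probability tending to one.

\section{Discriminant Analyses}
It remains to find the densities that have common scores everywhere. Let $\Pol_\ell$ be the space of polynomials of degree at most $\ell$, modulo constants, and put
\[
N\triangleq\dim\Pol_2=D(D+3)/2.
\]
For Gaussian $f$, the constant fields already produce all of $\Pol_1$. So both models have common scores, and Theorem~\ref{thm:dich} recovers the guarantee of \cite{kouw2018}. Every other density misses some polynomials.

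\begin{lemma}\label{lem:poly}
Suppose $f$ is not Gaussian. Then (a) $V$ contains no quadratic polynomial with positive definite Hessian, (b) $\Pol_1\not\subset V$, and (c) $\dim(V\cap\Pol_2)\leq N-2$.
\end{lemma}
\begin{proof}
(a) Suppose $X\psi=Q$ is such a polynomial, with $X(x)=Bx+a$. The superlevel sets of $\psi$ are compact and exhaust $\R^D$, so $Q\geq1$ outside one of them. Every trajectory $x(t)$ of $X$ enters this set and stays there. Comparing two trajectories shows that $\limsup_{t\to\infty}|e^{tB}y|$ has a bound that does not depend on $y$. Hence $e^{tB}\to0$, and all trajectories converge to one point $x_*$. Therefore
\[
\psi(x(0))=\psi(x_*)-\lim_{t\to\infty}\int_0^tQ(x(\tau))\,d\tau .
\]
Each integral is a polynomial of degree at most two in $x(0)$. So is the limit, and $f$ is Gaussian.

(b) Suppose $X_i\psi=x_i+c_i$ for $i=1,\dots,D$. Put $H=-\nabla^2\psi$. Differentiating at a maximizer $x_0$ of $\psi$ gives $H(x_0)X_i(x_0)=-e_i$. So $H(x_0)$ is positive definite and the $X_i(x_0)$ form a basis. Solving the $D$ equations for $\nabla\psi$ shows that it is a rational function off an algebraic hypersurface. The continuous function $\det H$ is therefore semialgebraic.

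Let $\Gamma$ be the group generated by the flows of the $X_i$. For $g(x)=Ax+b$ in $\Gamma$, the function $\psi\circ g-\psi$ is affine, so
\begin{align}
A^\top H(g(x))A=H(x). \label{hess}
\end{align}
The orbit $\Omega=\Gamma x_0$ is connected, and it is open by the inverse function theorem. By \eqref{hess}, $H$ is a homogeneous, hence complete, Riemannian metric on $\Omega$. If $\Omega\neq\R^D$, a straight segment from $x_0$ would leave $\Omega$ after finite $H$-length, which contradicts completeness. So $\Omega=\R^D$ and $-\psi$ is convex.

Write $X_i(x)=Bx+a$. Split $\R^D$ into invariant subspaces on which $B$ is nilpotent and invertible, and start with the second component at its equilibrium. This gives a trajectory $x(t)$ that is polynomial in $t$. By \eqref{hess}, $\det H(x(t))=e^{-2t\operatorname{tr}B}\det H(x(0))$. The left side is positive and semialgebraic in $t$, so $\operatorname{tr}B=0$. Thus $\det H$ is invariant under $\Gamma$, and hence constant. The J\"orgens--Calabi--Pogorelov theorem \cite{pogorelov} states that a smooth convex function on $\R^D$ with constant positive Hessian determinant is a quadratic polynomial. So $f$ is Gaussian.

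(c) If $V\cap\Pol_2$ had codimension at most one in $\Pol_2$, then (b) would give $(V\cap\Pol_2)+\Pol_1=\Pol_2$. Then $V$ would contain $|x|^2$ plus a linear function, contrary to (a). \qed
\end{proof}

\subsection{Elliptical Models}
Spherically symmetric densities generate the elliptical models. Here, two classes are enough to single out the Gaussian.

\begin{theorem}\label{thm:ell}
Let $f$ be spherically symmetric, or let $D=1$. For any $K\geq2$, the shared model has the strict guarantee if and only if $f$ is Gaussian. The same holds for the separate model.
\end{theorem}
\begin{proof}
Suppose either model has the guarantee and $f$ is not Gaussian. Write $V_t$ for $V_g$ when $g$ is the translation by $te_1$. Both models allow the $g_k$ to be arbitrary translations. By Theorem~\ref{thm:dich} and Lemma~\ref{lem:common}, any two of the $V_t$ have a non-zero intersection.

\emph{Case $D=1$.} Spaces of dimension at most two that meet pairwise either span at most three dimensions, or intersect in a common line. A common line is invariant under translation, so it is spanned by a solution of $T'=\lambda T+c$. Polynomial growth forces $\lambda=0$, which contradicts Lemma~\ref{lem:poly}(b). In the other case, $1$, $\psi'$ and $x\psi'$ lie in a translation-invariant space of dimension at most four, constants included. They therefore solve a common homogeneous linear differential equation with constant real coefficients, of order at most four. A non-zero exponent in $\psi'$ would be imaginary, by polynomial growth. It and its conjugate would be multiple characteristic roots, in addition to the root $0$, which needs order five. So $x\psi'$ and $\psi$ are polynomials of degree at most three. Integrability makes $f$ Gaussian, a contradiction.

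\emph{Case $D\geq2$.} Write $\psi(x)=\phi(\sigma)$ with $\sigma=|x|^2$. Then $w=\phi'$ is analytic on $[0,\infty)$ and non-constant, and
\[
V=\{w(\sigma)P(x):\deg P\leq2,\ P(0)=0\}.
\]
Choose $T_t\in V$ of unit norm with $T_t(\cdot+te_1)\in V$. Along a sequence $t\to0$, they converge to some non-zero $T=wP$. Their difference quotients lie in $V$, so $\partial_1T\in V$. That is,
\begin{align}
2x_1P(x)\,w'(\sigma)=w(\sigma)L(x)+c \label{ode}
\end{align}
for a polynomial $L$ of degree at most two. Write $P=P_1+P_2$ in homogeneous parts.

Suppose $P_1\neq0$. As $D\geq2$, the function $x_1P_1(x)$ takes different values at two unit vectors $e,e'$. Evaluate the even part of \eqref{ode} at $\sqrt\sigma e$ and $\sqrt\sigma e'$ and subtract. This gives $w'=\lambda w$ for a constant $\lambda$, which is non-zero because $w$ is not constant. If $\lambda>0$, the gradient bound in \eqref{reg} fails. If $\lambda<0$, then $\psi$ is bounded and $f$ is not integrable.

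So $P_2\neq0$. Evaluate the odd part of \eqref{ode} on a ray where $x_1P_2\neq0$. This gives $\sigma w'=\lambda w$, so $w$ is a multiple of $\sigma^\lambda$, and $\lambda$ is a positive integer by analyticity. Now $V_0\cap V_1\neq0$ means that
\[
|x|^{2\lambda}Q(x)=|x+e_1|^{2\lambda}\tilde Q(x+e_1)+c,
\]
with $Q\neq0$ and $\tilde Q$ of degree at most two, both vanishing at $0$. On the first axis, the derivative of either side has degree at most $2\lambda+1$ and zeros of order at least $2\lambda$ at both $0$ and $-1$. It therefore vanishes, and comparing values at these two points gives $c=0$. The polynomial $|x+e_1|^2$ is irreducible over $\R$ and does not divide $|x|^2$, so $Q$ is a constant multiple of it. But $Q(0)=0$, so $Q=0$, a contradiction. \qed
\end{proof}

\subsection{Number of Classes}
Without spherical symmetry, we have to follow how $\bigcap_kV_{g_k}$ shrinks as classes are added. Call a space of functions \emph{invariant} if it is closed under composition with elements of $G$.

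The only finite-dimensional invariant spaces of analytic functions are the $\Pol_\ell$. Indeed, the operator $x\cdot\nabla$ has a minimal polynomial on such a space, so Taylor series at $0$ contain only finitely many degrees. The space thus consists of polynomials and is spanned by homogeneous ones. The linear maps in $G$ act irreducibly on each degree, and translations supply the lower degrees.

Let $U$ be a finite-dimensional space of analytic functions. For $\mathbf g\in G^j$, put $I(\mathbf g)=\bigcap_{i\leq j}U_{g_i}$. This space is isomorphic to the kernel of the map $(T_1,\dots,T_j)\mapsto(T_1\circ g_1-T_i\circ g_i)_i$ on $U^j$, which depends analytically on $\mathbf g$. So it has the same dimension $d_j$ for almost every $\mathbf g$. We call $\delta_j\triangleq d_j-d_{j+1}$ the \emph{drops} of $U$. The next lemma adapts an argument on almost invariant subspaces \cite{wagner,kazhdan} to generic tuples.

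\begin{lemma}\label{lem:drops}
The drops are non-increasing. If $\delta_j=\delta_{j+1}$, then the smallest space that contains $I(\mathbf g)$ for almost every $\mathbf g\in G^j$ is some $\Pol_\ell$, and
\[
\dim\Pol_\ell-\dim(\Pol_\ell\cap U)=\delta_j .
\]
\end{lemma}
\begin{proof}
Composing all maps in a tuple with one element of $G$ does not change dimensions, so we may take one of them to be the identity. For almost every $(\mathbf g,g')\in G^{j+1}$, the nested spaces
\[
(I(\mathbf g,g')+U)/U\ \subset\ (I(\mathbf g)+U)/U
\]
thus have dimensions $\delta_{j+1}$ and $\delta_j$. This proves the first claim.

If the drops are equal, then $I(\mathbf g)+U=I(\mathbf g,g')+U$ almost everywhere. The right side is symmetric in its $j+1$ arguments. So the left side is almost everywhere unchanged when one $g_i$ is replaced by a new variable. Replacing all of them in turn shows that $I(\mathbf g)+U$ is almost everywhere equal to one finite-dimensional space $W$. Hence there is a smallest space $E\subset W$ that contains almost every $I(\mathbf g)$. It satisfies $E+U=W$, so $\dim E/(E\cap U)=\delta_j$. It is invariant, because right multiplication in $G$ preserves null sets. \qed
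\end{proof}

\begin{theorem}\label{thm:thr}
A non-Gaussian regular density whose separate model has the strict guarantee exists if and only if
\[
K<\frac{D(D+3)}4 .
\]
\end{theorem}
\begin{proof}
For $D=1$, this follows from Theorem~\ref{thm:ell}. Let $D\geq2$.

Suppose $K<N/2$. Let $f_1$ be the logistic density and take
\begin{align}
f(x)\ \propto\ f_1(x_1)\exp\big(-\tfrac12(x_2^2+\dots+x_D^2)\big). \label{example}
\end{align}
For $i\geq2$ and affine $L$, the field $X=L(x)e_i$ gives $X\psi=-L(x)x_i$. So $V$ contains every monomial of degree one or two other than $x_1$ and $x_1^2$. Each $V_{g_k}\cap\Pol_2$ has codimension at most two in $\Pol_2$, and the intersection of $K$ of them has dimension at least $N-2K>0$. Lemma~\ref{lem:common} and Theorem~\ref{thm:dich} give the guarantee.

Conversely, let $K\geq N/2$, so that $K\geq3$ and $K\geq D$. Suppose a non-Gaussian $f$ has the guarantee, and consider the drops of $V$. We have $d_K\geq1$. If $\delta_K=0$, then also $\delta_{K+1}=0$, and Lemma~\ref{lem:drops} gives $\Pol_1\subset V$, contrary to Lemma~\ref{lem:poly}(b). Hence
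\begin{align}
\delta_1\geq\dots\geq\delta_K\geq1,\qquad\delta_1+\dots+\delta_K\leq d_1\leq D(D+1). \label{drops}
\end{align}

\emph{Step 1: two of these drops are equal.} If not, then $K(K+1)/2\leq D(D+1)$. For $D\geq3$ we have $K\geq3D/2$, so $K(K+1)/2\geq9D^2/8+3D/4>D(D+1)$. The only case left is $D=2$, $K=3$ and $(d_1,d_2,d_3)=(6,3,1)$.

In that case, write $V^i=V_{g_i}$ and $V^{ij}=V^i\cap V^j$. For almost every quadruple, $\dim(V^{13}+V^{23})=\dim(V^{14}+V^{24})=5$ and $\dim(V^1+V^2)=9$. It follows that $\dim(V^1+V^2+V^3)\leq10$. The non-zero invariant spaces have dimensions $2,5,9,14,\dots$.

Suppose $V^{14}+V^{24}+V^{34}=V^4$ on a set of positive measure. For a suitable fixed triple, $V_g\subset V^1+V^2+V^3$ then holds for a set of $g$ of positive measure, and by analyticity for all $g$. So the invariant space $\sum_gV_g$ lies in $\Pol_3$. Then $x\cdot\nabla\psi$ and $\psi$ have degree at most three, and $f$ is Gaussian.

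Otherwise, $V^{34}\subset V^{14}+V^{24}$ almost everywhere. Take $g_4$ to be the identity and fix suitable $g_1,g_2$. This gives a five-dimensional $W\subset V$ that contains $V\cap V_g$ for almost every $g$. For almost every new triple, we get $W_{g_i}\cap W_{g_j}=V^{ij}$ and
\[
W_{g_3}=V^{13}+V^{23}\subset W_{g_1}+W_{g_2}.
\]
By analyticity again, $\sum_gW_g=W_{g_1}+W_{g_2}$. This is an invariant space of dimension $5+5-3=7$, and there is none.

\emph{Step 2: generic common scores are quadratic.} By Step 1, $\delta_j=\delta_{j+1}$ for some $j<K$. As $K\geq3$, \eqref{drops} gives $2\delta_j<d_1$. The space $\Pol_\ell$ of Lemma~\ref{lem:drops} then satisfies
\[
\dim\Pol_\ell\leq d_1+\delta_j<\tfrac32D(D+1)\leq\tbinom{D+3}3-1=\dim\Pol_3,
\]
where the last inequality is equivalent to $(D-1)(D-2)\geq0$. So $\ell\leq2$. For almost every $\mathbf g\in G^K$, we therefore have $\bigcap_kV_{g_k}=\bigcap_kU_{g_k}$ with $U=V\cap\Pol_2$.

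\emph{Step 3: every class removes at least two dimensions.} Let $d'_j$ and $\delta'_j$ be the dimensions and drops of $U$. Then $d'_K\geq1$ and, as before, $\delta'_K\geq1$. Suppose $\delta'_{K-1}=1$. Then $\delta'_{K-1}=\delta'_K$, and Lemma~\ref{lem:drops} gives an $\ell\in\{1,2\}$ such that the generic $K$-fold intersections lie in $\Pol_\ell$ and $U\cap\Pol_\ell$ is a hyperplane in $\Pol_\ell$. Lemma~\ref{lem:poly}(c) excludes $\ell=2$. If $\ell=1$, the hyperplane consists of the linear forms that vanish on some vector $a\neq0$. An element of $\bigcap_kU_{g_k}$ is then a linear form that vanishes on all $A_k^{-1}a$. Generically these $K\geq D$ vectors span $\R^D$, which contradicts $d'_K\geq1$.

Hence $\delta'_1\geq\dots\geq\delta'_{K-1}\geq2$. By Lemma~\ref{lem:poly}(c),
\[
1\leq d'_K\leq(N-2)-2(K-1)=N-2K\leq0,
\]
which is the desired contradiction. \qed
\end{proof}

\section{Examples}
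For Student $t$ classes, the exceptional parameters can be identified. Put $Q_k(z)=|g_k(z)|^2$. A common score requires
\[
\frac{P_1}{\nu+Q_1}-\frac{P_2}{\nu+Q_2}=c,
\]
where $P_k\neq0$ has degree at most two and vanishes at the centre of class $k$. The polynomials $\nu+Q_k$ are irreducible over $\R$ and have the same minimum. If $Q_1\neq Q_2$, they are coprime, so $\nu+Q_1$ divides $P_1$. Evaluating at the centre gives $P_1=0$. Theorem~\ref{thm:dich}(b) thus applies as soon as two of the source classes differ, for every finite $\nu$.

The density \eqref{example} shows the threshold within a single family. Its separate model has the guarantee for two classes in the plane, for up to $4$ classes in three dimensions, and for up to $32$ classes in ten. With one more class, the best guaranteed probability of improvement falls from $1$ to $1/2$ in the limit. The threshold is specific to separate scatter matrices. In the shared model, the fields $X_k=e_2$ give the function $-(Az)_2$ in every class, modulo constants. Together with Theorem~\ref{thm:ell}, this shows that a non-Gaussian shared model with the guarantee exists if and only if $D\geq2$, regardless of $K$.

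\section{Discussion}
The lower bound uses small shifts, and in part (ii) of Theorem~\ref{thm:dich}(b) these affect only the posteriors. This is enough to defeat a guarantee that makes no assumption on the shift. It does not exclude safe improvements under particular large shifts, or under an assumption such as covariate shift. As in \cite{kouw2018}, performance is the likelihood of the given target samples, and the estimate must belong to the model.

Some restriction on $f$ is needed in Theorem~\ref{thm:ell}. The Gumbel density, with $\psi(x)=-x-e^{-x}$, violates the gradient bound in \eqref{reg}. Its shared model has the common score $e^{-Az}$, up to a constant, so the proof of Theorem~\ref{thm:dich}(a) still gives the guarantee. We have not treated densities that are non-analytic or have restricted support.

\subsection{Related Work}
Strict likelihood guarantees originate with Loog's contrastive pessimistic estimator for semi-supervised LDA \cite{loog2016}. Kouw and Loog carried them over to domain adaptation and to QDA \cite{kouw2017,kouw2018}. Theorem~\ref{thm:dich}(a) is an infinitesimal form of their argument with the total mean. In our version, the label-free statistic may depend on the source estimate, which is what the example \eqref{example} needs.

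The closest negative result is that of Krijthe and Loog \cite{krijthe}, who exclude safe improvements for linear classifiers with decreasing margin-based losses. We borrow their device of a soft labelling that reproduces the supervised solution. Their theorem concerns convex discriminative losses under a worst-case labelling. Theorem~\ref{thm:dich}(b) treats generative models without convexity, and also bounds the probability of improvement under the true labels. Other impossibility arguments, surveyed in \cite{mey}, apply when the feature distribution carries no information about the posteriors. Our obstruction is different: the posteriors determine all parameters to first order.

Characterizations of exponential families generated by transformation groups are classical \cite{borges}. Lemma~\ref{lem:poly}(b) belongs to that tradition and to the theory of homogeneous Hessian manifolds \cite{shima}, and we claim no novelty for it on its own. The J\"orgens--Calabi--Pogorelov theorem was applied to exponential families in \cite{kokonendji}. These works start from an invariant structure. Theorems~\ref{thm:ell} and~\ref{thm:thr} start from a single score that is shared by finitely many classes and may vary with their parameters. The method for extracting an invariant space in Lemma~\ref{lem:drops} is due to Wagner \cite{wagner}, in the elementary form of Kazhdan and Polishchuk \cite{kazhdan}. Recently, Zabolotnii \cite{zabolotnii} singled out the Gaussian among elliptical discriminant models by the form of its decision function, a property unrelated to adaptation.

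\section{Conclusion}
A regular discriminant model admits a strict improvement over the source estimate, under every domain shift, exactly when its classes always share a score. Otherwise, no estimator can asymptotically guarantee more than a coin toss. For elliptical models, and for separate models with at least $D(D+3)/4$ classes, the theorem of Kouw and Loog therefore cannot be extended beyond the Gaussian. With fewer classes it can, and one explicit density covers the whole range.

\end{document}
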